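\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vimp}{\mathcal{V}_{\text{imp}}}
\newcommand{\Vex}{\mathcal{V}_{\text{exist}}}
\newcommand{\abstain}{\mathord{??}}

\title{A Short Proof of the Gap Between the\\ Improving Policy and Policy Existence Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset may reveal that personalizing treatments is worthwhile without revealing how to do it. Bastani, Bastani, and Chen formalize this phenomenon with an instance on $k$ types. One sample per type and treatment certifies that an improving policy exists, yet every valid monotone algorithm needs polynomially many samples to produce one. We give a short, elementary proof of their theorem. The upper bound follows from a tangent line and Chebyshev's inequality. The lower bound follows from Markov's inequality and one observation: a monotone algorithm can succeed only if the reciprocal ranks of the types that benefit from treatment sum to at least one. This observation also replaces an incorrect independence step in the original argument. The same estimate turns out to be sharp, and identifies the sample complexity of monotone algorithms on this instance up to a factor of $1+o(1)$.
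\end{abstract}

\section{Introduction}

A decision-maker who is considering a personalized treatment rule can ask two questions of the data. The \emph{policy existence problem} asks whether any policy beats both constant assignments, and the \emph{improving policy problem} asks for such a policy. An answer to the second question answers the first. If the first is much cheaper, then a small study can justify a larger one even when it yields no usable policy.

The main theorem of \citet{bbc} says that the first question can indeed be much cheaper, provided that algorithms for the second are \emph{monotone}---i.e., they treat the types with the largest standardized effect estimates. In their instance, a small minority of types benefits from treatment. The minority can be detected in aggregate, but its members cannot be picked out of the crowd.

In this paper, we prove this theorem for the same instance and the same algorithm, under weaker conditions on the parameters. Each half of the proof comes down to estimating the expectation of one sum.

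\subsection{Related Work}

The framework, the algorithms, the instance, and the theorem are all due to \citet{bbc}, and theirs is the only earlier argument we know of. For the upper bound, they decompose the test statistic exactly, estimate the resulting Gaussian integrals case by case, and combine binomial, chi-squared, and subgaussian tail bounds. For the lower bound, they split the types into fixed clusters, and argue that every type that benefits is outranked by a harmed type in its own cluster. We keep their idea that harmed types crowd the top of the ranking. We cannot keep the clusters, since the required event has probability tending to zero (Appendix~\ref{sec:remarks}).

Both halves of the theorem have relatives in statistics. The statistic used to test existence is that of \citet{gs} for qualitative interactions. Analyzing such likelihood ratio statistics by comparing the shift in their mean to their standard deviation is a standard approach; see \citet{hss} for a general theory. Monotone algorithms correspond to threshold procedures in multiple testing, for which \citet{ac} and \citet{rrjw} prove lower bounds. Those bounds concern recovering most of the signals, whereas an improving policy needs only one. Our use of reciprocal ranks is similar in spirit to the argument of \citet{by}, who write a proportion of discoveries as a sum of reciprocals and pay a harmonic factor. Finally, the constant in Corollary~\ref{cor:sharp} is the detection boundary of the maximum statistic in \citet[Theorem~1.3]{dj}.

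\subsection{Contributions}

We make two simplifications. First, the upper bound needs only a lower estimate of the test statistic, and the summands of this statistic are convex. Replacing them by their tangent lines removes the decomposition, the integrals, and all exponential tail bounds from the analysis of power. Second, for the lower bound, we exhibit one random variable that is at least $1$ whenever \emph{any} threshold gives an improving policy. By linearity of expectation, it then suffices to study the rank of a single type. No clusters or union bounds are needed, and dependence between ranks plays no role.

\section{Problem Formulation}

In this section, we recall the parts of the framework of \citet{bbc} that the theorem uses.

\subsection{Instances and Policies}

An instance $P$ has $k$ equally likely types $x\in\X=[k]$ and two treatments $t\in\{0,1\}$. For each pair $(x,t)$, we observe $n$ independent outcomes from $\mathcal{N}(\mu_{x,t},\sigma_{x,t}^2)$, where the variances are known. Let $\tau_x=\mu_{x,1}-\mu_{x,0}$, let $\hat\tau_x$ be the corresponding difference of sample means, and let $\sigma_x^2=\sigma_{x,0}^2+\sigma_{x,1}^2$. The \emph{score} of type $x$ is
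\begin{align*}
\hat s_x=\frac{\sqrt n\,\hat\tau_x}{\sigma_x}=s_x+z_x,
\qquad\text{where}\qquad
s_x=\frac{\sqrt n\,\tau_x}{\sigma_x}
\end{align*}
and the $z_x$ are independent standard Gaussians. We write $u_+=\max\{u,0\}$.

A \emph{partial policy} is a map $\pi:\X\to\{0,1,-1\}$, where $-1$ leaves the type unassigned. It is \emph{improving} if, for both values of $t$, following $\pi$ and giving $t$ to the unassigned types has a strictly larger mean outcome than giving $t$ to everyone. Equivalently,
\begin{align}
\label{eqn:improving}
\sum_{x:\pi(x)=1}\tau_x>0
\qquad\text{and}\qquad
\sum_{x:\pi(x)=0}\tau_x<0.
\end{align}
Thus, an improving policy exists exactly when some $\tau_x$ is positive and another is negative.

\subsection{Problems and Sample Complexity}

A correct answer to the improving policy problem $\Vimp$ is an improving policy, or the symbol $0$ if there is none. The correct answer to the policy existence problem $\Vex$ is $1$ if there is an improving policy and $0$ otherwise. An algorithm $\A$ receives the variances, the data, and an error level $\delta$, and either answers or abstains by returning $\abstain$. It is \emph{valid} if, for all $P$, $n$, and $\delta$, it gives an incorrect answer with probability at most $\delta$. Its \emph{sample complexity} for problem $\mathcal{V}$ on $P$ is
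\begin{align*}
n(\A;\mathcal{V},P,\delta)=\min\{n\ge1\mid\PP[\A\text{ abstains}]\le\delta\}.
\end{align*}
We take $\delta\in(0,1)$, since both requirements are vacuous for $\delta\ge1$.

\begin{definition}
An algorithm for $\Vimp$ is \emph{monotone} if, whenever it returns a partial policy $\hat\pi$, the conditions $\hat\pi(x)=1$ and $\hat s_{x'}\ge\hat s_x$ imply $\hat\pi(x')=1$.
\end{definition}

\section{Theoretical Analysis}

We first describe the two algorithms and their error guarantees (Section~\ref{sec:basic}), and then state the gap (Section~\ref{sec:gap}).

\subsection{Basic Results}
\label{sec:basic}

\begin{algorithm}[t]
\caption{Improving Policy \citep[Algorithm~2]{bbc}}
\label{alg:improving}
\begin{algorithmic}
\State $b\gets\sqrt{2\log(2k/\delta)}$
\State For each $x$, set $\hat\pi(x)$ to $1$ if $\hat s_x>b$, to $0$ if $\hat s_x<-b$, and to $-1$ otherwise
\State \textbf{if} $\hat\pi$ takes both values $0$ and $1$ \textbf{then return} $\hat\pi$
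\State \textbf{if} $\hat\pi\equiv0$ or $\hat\pi\equiv1$ \textbf{then return} $0$ \textbf{else return} $\abstain$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Policy Existence \citep[Algorithm~3]{bbc}}
\label{alg:existence}
\begin{algorithmic}
\State $o\gets$ output of Algorithm~\ref{alg:improving} at level $\delta/2$
\State \textbf{if} $o\neq\abstain$ \textbf{then return} $\mathbf{1}(o\neq0)$
\State $Q_r\gets\sum_{x\in\X}(r\hat s_x)_+^2$ for $r\in\{1,-1\}$
\State $q\gets k/2+3\sqrt{k\ell}+\ell$, where $\ell=\log(4/\delta)$
\State \textbf{if} $\min\{Q_1,Q_{-1}\}>q$ \textbf{then return} $1$ \textbf{else return} $\abstain$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:improving} tests each type separately. When it abstains, Algorithm~\ref{alg:existence} pools the evidence for each sign across types.\footnote{We have multiplied the original statistics and threshold by $nk$. The original listing prints the indicator of $\hat\tau_x>0$ in both statistics; we follow the accompanying analysis, which uses one sign for each. Our upper bound also covers the literal listing, which only requires $Q_1>q$.}

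\begin{proposition}
\label{prop:valid}
Algorithm~\ref{alg:improving} is valid and monotone. Algorithm~\ref{alg:existence} errs with probability at most $\delta$, for every $n$ and every instance with $k\ge\log(4/\delta)$. If its threshold $q$ is raised to $q+\ell$, then it is valid with no restriction on $k$.
\end{proposition}

The proof, given in Appendix~\ref{sec:validproof}, is a union bound and a Chernoff bound. With the original threshold, some restriction on $k$ is necessary (Appendix~\ref{sec:remarks}). It is harmless here, because the theorem concerns large $k$ and we prove it for both thresholds.

\subsection{Gap for Monotone Algorithms}
\label{sec:gap}

\begin{theorem}
\label{thm:gap}
Fix $\tau,\sigma>0$ and $0<\epsilon<2/5$, and let $L$ be an integer with $1\le L=o(k^{1-5\epsilon/4})$. Let $P_k$ be an instance whose types form three groups:
\begin{center}
\begin{tabular}{llrl}
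Group & Size & $\tau_x$ & $\sigma_x/\sigma$ \\ \hline
$\X_1$ & $m=\lfloor k^{1-\epsilon}\rfloor$ & $\tau$ & $c_1=k^{\epsilon/4}$ \rule{0pt}{2.6ex} \\
$\X_0$ & $M=k-m-L$ & $-\tau$ & $c_0=k^{2\epsilon}$ \\
$\X_{-1}$ & $L$ & $-\tau$ & $c_{-1}=k^{-1/2+\epsilon/3}$
\end{tabular}
\end{center}
\begin{itemize}
\item \textbf{Upper bound for policy existence:} Let $\A$ be Algorithm~\ref{alg:existence}, with threshold $q$ or $q+\ell$. For each $\delta$, once $k$ is large enough,
\begin{align*}
n(\A;\Vex,P_k,\delta)=1.
\end{align*}
\item \textbf{Lower bound for improving policy:} Once $k$ is large enough, every valid monotone algorithm $\A$ satisfies
\begin{align*}
n(\A;\Vimp,P_k,\delta)\ge\left(\frac{c_1\sigma}{\sqrt\pi\,\tau}\right)^2
\qquad(\forall\delta\in(0,1/4)).
\end{align*}
\end{itemize}
\end{theorem}

The theorem of \citet[Section~3.2]{bbc} is the case where $\epsilon<1/8$ and $L$ is a constant exceeding $8\log(4/\delta)$. We prove Theorem~\ref{thm:gap} in Section~\ref{sec:proof}. The estimate obtained there also shows that the true gap is larger by a logarithmic factor.

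\begin{corollary}
\label{cor:sharp}
For fixed $\delta\in(0,1/4)$, the minimum of $n(\A;\Vimp,P_k,\delta)$ over valid monotone algorithms $\A$ is $(1+o(1))N_k$, where
\begin{align*}
N_k=2\left(1-\sqrt{1-\epsilon}\right)^2\left(\frac{c_1\sigma}{\tau}\right)^2\log k.
\end{align*}
\end{corollary}

This refinement is not needed for Theorem~\ref{thm:gap}; its proof is in Appendix~\ref{sec:sharpproof}.

\section{Proof of Theorem~\ref{thm:gap}}
\label{sec:proof}

We use one lemma, which bounds how much a shift can help one Gaussian to outrank many others.

\begin{lemma}
\label{lem:rank}
Let $z,z_1,\dots,z_M$ be independent standard Gaussians, and let $R(u)=1+|\{j\mid z_j\ge u\}|$. For all $\theta,T\ge0$,
\begin{align*}
\EE\left[\frac1{R(z+\theta)}\right]\le\PP[z>T]+e^{\theta T+\theta^2/2}\cdot\frac{1+\log(M+1)}{M+1}.
\end{align*}
\end{lemma}

\begin{proof}
Since $R\ge1$, the event $z>T$ contributes at most $\PP[z>T]$. At any point $u\le T+\theta$, the ratio of the density of $z+\theta$ to that of $z$ is $e^{\theta u-\theta^2/2}\le e^{\theta T+\theta^2/2}$. As $z$ is independent of the $z_j$, the event $z\le T$ therefore contributes at most $e^{\theta T+\theta^2/2}\,\EE[1/R(z)]$. By symmetry, $R(z)$ is uniform on $\{1,\dots,M+1\}$, and $\sum_{j=1}^{M+1}1/j\le1+\log(M+1)$.
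\end{proof}

We now turn to the two bounds. All limits are as $k\to\infty$; note that $M\sim k$.

\paragraph{Upper bound for policy existence.}

Let $n=1$. The function $u\mapsto u_+^2$ is convex, so it lies above its tangent lines: $(z+s)_+^2\ge z_+^2+2sz_+$. Hence, for $r\in\{1,-1\}$, the types in $\X_1\cup\X_0$ contribute to $Q_r$ at least
\begin{align*}
G_r=\sum_{x\in\X_1\cup\X_0}\left((rz_x)_+^2+2rs_x(rz_x)_+\right).
\end{align*}
A standard Gaussian $z$ has $\EE[z_+^2]=1/2$ and $\EE[z_+]=1/\sqrt{2\pi}$, so
\begin{align*}
\EE[G_r]=\frac{k-L}{2}+rD,
\qquad\text{where}\qquad
D=\sqrt{\frac2\pi}\,\frac\tau\sigma\left(\frac m{c_1}-\frac M{c_0}\right)\sim\sqrt{\frac2\pi}\,\frac\tau\sigma\,k^{1-5\epsilon/4}.
\end{align*}
The summands of $G_r$ are independent and have $|s_x|\le\tau/\sigma$, so $\operatorname{Var}(G_r)=O(k)$. Our assumptions on $\epsilon$ and $L$ give $\sqrt k+L=o(D)$. By Chebyshev's inequality, with probability $1-o(1)$,
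\begin{align*}
G_1\ge\frac k2+\frac D2
\qquad\text{and}\qquad
G_{-1}\ge\frac k2-\frac{3D}2.
\end{align*}
A single type $x_*\in\X_{-1}$ makes up the deficit in $G_{-1}$. Indeed, $s_{x_*}=-(\tau/\sigma)k^{1/2-\epsilon/3}\to-\infty$ and $\sqrt{2D}=o(|s_{x_*}|)$. So with probability $1-o(1)$, we have $\hat s_{x_*}\le-\sqrt{2D}$, and hence $Q_{-1}\ge G_{-1}+2D$. Since also $Q_1\ge G_1$, with probability $1-o(1)$,
\begin{align*}
\min\{Q_1,Q_{-1}\}\ge\frac k2+\frac D2.
\end{align*}
Both thresholds are $k/2+O(\sqrt k)=k/2+o(D)$. Thus, the algorithm abstains with probability $o(1)$, which is at most $\delta$ for large $k$.

\paragraph{Lower bound for improving policy.}

Rank each type $x\in\X_1$ against $\X_0$, and add up the reciprocal ranks:
\begin{align*}
R_x=1+|\{x'\in\X_0\mid\hat s_{x'}\ge\hat s_x\}|
\qquad\text{and}\qquad
W=\sum_{x\in\X_1}\frac1{R_x}.
\end{align*}
We claim that $W\ge1$ whenever a monotone algorithm $\A$ answers correctly. A correct answer on $P_k$ is an improving policy; say it gives treatment $1$ to exactly $i$ types in $\X_1$. All effects are $\pm\tau$, so by \eqref{eqn:improving}, we have $i\ge1$, and at most $i-1$ types in $\X_0$ receive treatment $1$. By monotonicity, each of the $i$ treated types in $\X_1$ has $R_x\le i$. Thus, $W\ge i\cdot(1/i)=1$.

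Each $R_x$ is distributed as $R(z+\theta)$ in Lemma~\ref{lem:rank}, where $\theta=\sqrt n\,(\tau/\sigma)(c_1^{-1}+c_0^{-1})$ is the difference between the mean scores of $\X_1$ and $\X_0$. Take $T=\sqrt{2\log m}$, so that $m=e^{T^2/2}$. Markov's inequality, Lemma~\ref{lem:rank}, and the Gaussian tail bound $\PP[z>T]\le e^{-T^2/2}/T$ give
\begin{align}
\label{eqn:main}
\PP[\A\text{ answers correctly}]\le\EE[W]\le\frac1T+e^{(T+\theta)^2/2}\cdot\frac{1+\log k}{M+1}.
\end{align}
If $n<(c_1\sigma/(\sqrt\pi\tau))^2$, then $\theta\le2$, so $e^{(T+\theta)^2/2}\le me^{2T+2}=k^{1-\epsilon+o(1)}$. Hence, the right-hand side of \eqref{eqn:main} is at most $1/2$ for large $k$, uniformly over these $n$; it does not depend on $\A$ or $\delta$. A valid $\A$ answers incorrectly with probability at most $\delta$, so it abstains with probability at least $1/2-\delta$. For $\delta<1/4$, this exceeds $\delta$, which proves the bound. \hfill$\square$

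\section{Conclusion}

We have shown that the gap between the policy existence and improving policy problems follows from a tangent line inequality and the expected reciprocal rank of one type. The second ingredient also shows that, on this instance, testing each type separately is asymptotically optimal among monotone algorithms. Like the original theorem, our result is restricted to monotone algorithms, and does not address those that use other information, such as the variances, to order the types.

\appendix

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:valid}}
\label{sec:validproof}

Algorithm~\ref{alg:improving} is monotone by construction. With probability at least $1-2ke^{-b^2/2}=1-\delta$, we have $|z_x|\le b$ for all $x$. On this event, $\hat\pi(x)=1$ implies $\tau_x>0$ and $\hat\pi(x)=0$ implies $\tau_x<0$, so any answer is correct by \eqref{eqn:improving}.

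It follows that the first stage of Algorithm~\ref{alg:existence} errs with probability at most $\delta/2$. The second stage can err only if there is no improving policy. In that case, some $r\in\{1,-1\}$ has $rs_x\le0$ for all $x$, so $Q_r\le\sum_x(rz_x)_+^2$. We apply a Chernoff bound, as \citet{lm} do for chi-squared variables. With $u=\sqrt{k/\ell}$ and $\lambda=1/(2+u)$, a standard Gaussian $z$ satisfies
\begin{align*}
\EE\left[e^{\lambda z_+^2}\right]=\frac{1+(1-2\lambda)^{-1/2}}2=\frac{1+\sqrt{1+2/u}}2\le1+\frac1{2u}\le e^{1/(2u)}.
\end{align*}
Thus, except with probability $e^{-\ell}=\delta/4$,
\begin{align*}
Q_r\le(2+u)\left(\frac k{2u}+\ell\right)=\frac k2+2\sqrt{k\ell}+2\ell.
\end{align*}
This quantity is always at most $q+\ell$, and it is at most $q$ if $k\ge\ell$. In either case, the total error probability is at most $3\delta/4$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sharp}}
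\label{sec:sharpproof}

Let $\beta=\sqrt{1-\epsilon}$ and $B=\sqrt{2\log k}$, so that $T\sim\beta B$, $b\sim B$, and $\sqrt{N_k}\,\tau/(c_1\sigma)=(1-\beta)B$.

First, fix $\gamma\in(0,1)$ and let $n\le\gamma^2N_k$. Since $c_1/c_0\to0$, we have $T+\theta\le(\beta+\gamma(1-\beta)+o(1))B$. As $\beta+\gamma(1-\beta)<1$, the right-hand side of \eqref{eqn:main} tends to zero uniformly over these $n$. Hence, for large $k$, every valid monotone algorithm abstains with probability greater than $\delta$.

Next, fix $\gamma>1$ close enough to $1$ that $\alpha=1-\gamma(1-\beta)\in(0,\beta)$, and run Algorithm~\ref{alg:improving} with $n=\lceil\gamma^2N_k\rceil$. Each $x\in\X_1$ independently has $\hat\pi(x)=1$ with probability at least $\PP[z>(\alpha+o(1))B]=k^{-\alpha^2+o(1)}$. Since $m\sim k^{\beta^2}$ and $\alpha<\beta$, some $x\in\X_1$ has $\hat\pi(x)=1$ with probability $1-o(1)$. A fixed $x_*\in\X_{-1}$ has $\hat\pi(x_*)=0$ with probability $1-o(1)$, because $b=o(|s_{x_*}|)$. So this valid monotone algorithm abstains with probability $o(1)$. Letting $\gamma\to1$ from each side completes the proof. \hfill$\square$

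\section{Remarks on the Original Argument}
\label{sec:remarks}

These remarks explain two departures from \citet{bbc}. Neither is used in our proofs.

\paragraph{Fixed clusters.}

The original lower bound forms $m$ disjoint clusters, each with one type from $\X_1$ and $h=\lfloor M/m\rfloor$ types from $\X_0$. It requires that, with probability at least $1/2$, no type from $\X_1$ has the top score in its cluster. The calculation there treats the $h$ comparisons in a cluster as independent, although they share a score. In fact, the type from $\X_1$ has the largest mean score in its cluster, so it comes first with probability at least $1/(h+1)$. Distinct clusters are independent, so the required event has probability at most $e^{-m/(h+1)}$. This tends to zero, since $m/(h+1)\sim k^{1-2\epsilon}$.

\paragraph{The threshold for small $k$.}

Take $k=2$, $s_1=0$, and $s_2=-\sqrt q$, so that no improving policy exists. With threshold $q$, Algorithm~\ref{alg:existence} returns $1$ whenever $\hat s_1>\sqrt q$ and $\hat s_2<-\sqrt q$. As $\delta\to0$, we have $q\sim\log(1/\delta)$, so this event has probability $\PP[z>\sqrt q]/2=\delta^{1/2+o(1)}>\delta$. This is why Proposition~\ref{prop:valid} either assumes $k\ge\log(4/\delta)$ or raises the threshold.

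\end{document}
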